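# An Over-Relaxed Predictor-Corrector Algorithm for Monotone Linear Complementarity Problems with a Nearly Optimal Step Count in Narrow Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The corrector of the Mizuno-Todd-Ye (MTY) algorithm spends a Newton system without reducing the duality gap. We ask how much can be gained, on the same strictly feasible monotone linear complementarity problem, by correctors that do reduce it. All steps must stay in the Euclidean neighborhood of radius $\beta\le1/2$. Let $K$ be the curvature integral of the central path divided by $\sqrt\beta$, and let $\Lambda$ measure its logarithmic length in the maximum norm. Up to relative errors that vanish as $K/\Lambda\to\infty$, the MTY algorithm takes $2K$ Newton steps, the best method with step lengths at most $A\ge1$ takes $K/\sqrt{\min\{A,8\}}$, and the best piecewise linear path has $K/\sqrt8$ segments. In this regime the gain is $2$ for unit steps and $4\sqrt2$ for steps of length eight, and no other directions do better. We give an explicit algorithm that approaches these bounds. For every $\delta>0$ and all $\beta$ below a threshold depending only on $\delta$, it reduces the gap from $\mu^0$ to $\varepsilon$ in at most $1+\delta$ times the least possible number of segments, plus $O_\delta(1+\ln(\mu^0/\varepsilon))$ steps, in every dimension.

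## 1. Introduction

Among the interior-point methods that followed Karmarkar's work [1], the predictor-corrector algorithm of Mizuno, Todd and Ye [2] has become a standard of comparison. It has $O(\sqrt nL)$-iteration complexity for linear programming (LP), and it was soon extended to the monotone linear complementarity problem (LCP) [3, 4].

An MTY iteration solves two Newton systems. The predictor moves to the boundary of a neighborhood $\rho(\beta)$ of the central path. The corrector returns toward the path and makes no progress on the gap. The largest-step methods [5, 6] avoid this idle step by centering and reducing the gap together.

Fang and Yu [7] kept the two-step form and aimed the corrector at a smaller gap. They compared one-step bounds and concluded that their method is faster than MTY. Two upper bounds cannot decide such a comparison. Moreover, their constant $1.168$ comes from estimating only one of the two terms in a minimum, and their formula (3.6) actually gives $\mu^{k+1}\ge(1-0.31/\sqrt n)\mu^k$. Their proposal nevertheless raises a natural question. *On a given problem, by what factor can gap-reducing correctors outperform MTY in the same neighborhood?*

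Two lines of work come closest to this question. The first bounds iteration counts by a curvature integral [8, 9]. Monteiro and Tsuchiya [10] proved that for LP this integral gives the exact asymptotic count of MTY as $\beta\to0$; see [11] for symmetric cones. The second compares an algorithm with the least number of segments of any piecewise linear path in a neighborhood. For LP, Allamigeon et al. [12] came within a polynomial factor of this number, and Dadush et al. [13] came within a constant factor in the Euclidean neighborhood by trust-region steps. To our knowledge, neither the leading constant of the optimum nor a method attaining it was known.

We determine both. The integrals $K$ and $\Lambda$ are defined in (2.3). For $0<\beta\le1/2$, the following counts hold up to a factor that tends to one as $K/\Lambda\to\infty$.

| Steps allowed inside $\rho(\beta)$ | Number of steps | Gain over MTY |
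|---|---|---|
| MTY algorithm | $2K$ | $1$ |
| Best Newton steps of length at most $1$ | $K$ | $2$ |
| Best Newton steps of length at most $A\in[1,8]$ | $K/\sqrt A$ | $2\sqrt A$ |
| Best arbitrary segments | $K/\sqrt8$ | $4\sqrt2\approx5.66$ |

The first row is a version of the result of [10], which we prove in the form needed here. The other rows are the contribution of this paper. The condition $K/\Lambda\to\infty$ holds as $\beta\to0$ on any fixed problem with nonzero curvature. It also holds at the classical radius $\beta=1/2$ on suitable families of growing dimension. Our upper bound has an additive error term, so it complements the constant-factor result of [13] and gives no comparison when $K=O(\Lambda)$.

The mechanism is as follows. A unit step leaves a centrality residual parallel to the curvature vector of the central path. A corrector of step length $A$ then uses this residual to cancel its own second-order error. Along that corrector, the residual is approximately multiplied by $1-As(1-s)$, $0\le s\le1$. At $A=8$ this is the Chebyshev polynomial $8s^2-8s+1$, so the step crosses the whole neighborhood and comes back. Errors in other directions are multiplied by $1-A=-7$, and occasional unit steps remove them.

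Counting segments by a square root of curvature is classical in polygonal approximation [14]. Newton step lengths have been optimized for worst-case path following in [15], where the optimal steps are damped. Over-relaxed steps have been used near singular solutions in [16].

Section 2 states the algorithm. Section 3 proves the upper and lower bounds. Section 4 applies them to two test matrices from [7].

## 2. Description of the Algorithm

The LCP asks for $x,y\ge0$ with $y=Mx+h$ and $x^Ty=0$. The matrix $M\in R^{n\times n}$ is positive semidefinite but need not be symmetric. We assume that $n\ge2$ and that the set $S^+$ of strictly feasible pairs is nonempty.

Products and quotients of vectors are componentwise, $e$ is the vector of ones, and $\Pi=I-ee^T/n$. For $z=(x,y)$, define the *gap* $\mu=x^Ty/n$, the *level* $\ln\mu$, and the *residual* $r=xy/\mu-e$. Note that $e^Tr=0$. For $0<\beta\le1/2$, let
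$$\rho(\beta)=\{z\in S^+:\|r\|\le\beta\}.$$

Fix $z^0\in\rho(\beta/2)$ with gap $\mu^0$, fix $0<\varepsilon<\mu^0$, and put $\ell=\ln(\mu^0/\varepsilon)$. A *path* is a polygonal line from $z^0$ to a point with gap at most $\varepsilon$, all of whose segments lie in $\rho(\beta)$. The gap need not decrease monotonically along it.

The *Newton step* $(\alpha,\theta)$ goes from $z$ to $z^+=z+(\Delta x,\Delta y)$, where
$$\Delta y=M\Delta x,\qquad y\Delta x+x\Delta y=-\mu(\alpha r+\theta e).\tag{2.1}$$
For $\alpha\ne0$, the right side equals $\alpha(\sigma\mu e-xy)$ with $\sigma=1-\theta/\alpha$. This is the usual direction with target $\sigma\mu$, taken with *step length* $\alpha$.

We compare the following counts.

* $N_*$ is the least number of segments of a path.
* $N_A$, for $A\ge1$, is the least number of segments of a path made of Newton steps with $|\alpha|\le A$.
* $N_{\rm MTY}$ is the number of Newton steps of the MTY algorithm, stopped when the gap reaches $\varepsilon$. Its predictor is the step $(\theta,\theta)$ with the largest $\theta\le1$ that keeps the segment in $\rho(\beta)$. Its corrector is the step $(1,0)$.

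The central path $(x(t),y(t))\in S^+$ is defined by $x(t)y(t)=\exp(t)e$. It exists and is smooth [17]. With dots for derivatives in $t$, set
$$u=\frac{\dot x}{x},\quad v=\frac{\dot y}{y},\quad w=u-v,\quad\gamma=\frac{u^Tv}{n},\quad g=uv-\gamma e,\quad U=1+\|w\|_\infty.\tag{2.2}$$
Then $u+v=e$, $0\le\gamma\le1/4$, and $\|u\|_\infty,\|v\|_\infty\le U/2$. Define
$$K=\frac1{\sqrt\beta}\int_{\ln\varepsilon}^{\ln\mu^0}\|g\|^{1/2}\,dt,\qquad\Lambda=1+\int_{\ln\varepsilon}^{\ln\mu^0}U\,dt.\tag{2.3}$$
For LP we have $\gamma=0$, and $\sqrt\beta K$ is the curvature integral of [8–10].

The over-relaxed predictor-corrector (ORPC) algorithm runs in cycles of $j$ unit predictors followed by $j^2$ correctors of step length $A$.

### 2.1. Main Steps of the ORPC Algorithm

*Step 0.* Choose $A\in[1,8]$ and an integer $j\ge9$. Set $\kappa=1-1/j$, $\theta_0=\frac12\sqrt{\beta/n}$, $z=z^0$ and $k=0$. Note that $\theta_0\le1/4$.

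*Step 1.* If $\mu\le\varepsilon$, stop.

*Step 2.* Set $\alpha=1$ if $k\bmod(j+j^2)<j$, and $\alpha=A$ otherwise.

*Step 3.* Solve $\Delta y^e=M\Delta x^e$, $y\Delta x^e+x\Delta y^e=\mu e$, and set
$$\tilde g=\frac{\Pi(\Delta x^e\Delta y^e)}{\mu},\qquad\theta=\min\left\{\frac14,\sqrt{\frac{\alpha\kappa\beta}{\|\tilde g\|}}\right\}.$$
If $\tilde g=0$, take $\theta=1/4$.

*Step 4.* Accept the step $(\alpha,\theta)$ if its segment lies in $\rho(\beta)$ and $\mu^+\le(1-\theta/2)\mu$. Otherwise replace $(\alpha,\theta)$ by $(1,\max\{\theta/2,\theta_0\})$ and repeat Step 4.

*Step 5.* Set $z=z^+$ and $k=k+1$, and go to Step 1.

All trials in Step 4 are combinations of two solutions of the same linear system, so each step needs one factorization. Testing a segment amounts to checking polynomial inequalities of degree at most four on $[0,1]$. We denote the number of steps by $N_{\rm ORPC}$.

## 3. Convergence and Complexity Analysis

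All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. For vectors, $O(\cdot)$ refers to the Euclidean norm. Let
$$\mathcal L_t=\{(\Delta x/x(t),\ \Delta y/y(t)):\Delta y=M\Delta x\}.$$
Every $(a,b)\in\mathcal L_t$ has $a^Tb\ge0$. Hence both $\|(a,b)\|$ and $\|a-b\|$ are at most $\|a+b\|$.

**Lemma 3.1.**

(i) *If $(a,b)\in\mathcal L_t$ and $\xi_i^2+\zeta_i^2\le9/16$ for all $i$, then $\|(a,b)\|\le4\|(e+\zeta)a+(e+\xi)b\|$.*

(ii) *Let $z\in\rho(\beta)$ have level $t$, and write $x=x(t)(e+\xi)$, $y=y(t)(e+\zeta)$. Then $\|(\xi,\zeta)\|\le3\beta/2$.*

(iii) *For such $z$ and any $f$, the equation $(e+\zeta)a+(e+\xi)b=f$ has a unique solution $H_zf=(a,b)\in\mathcal L_t$. It satisfies*
$$\|H_zf\|\le4\|f\|,\qquad\|ab\|\le\|f\|^2/\sqrt2,\qquad0\le a^Tb\le\|f\|^2/2.$$

*Proof.* (i) Combine $\|(a,b)\|\le\|a+b\|$ with $\|\zeta a+\xi b\|\le\frac34\|(a,b)\|$.

(ii) We have $(1+\xi_i)(1+\zeta_i)=1+r_i$ with positive factors. The arithmetic-geometric mean inequality gives
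$$\xi_i\zeta_i\le(\sqrt{1+r_i}-1)^2\le r_i^2/2.$$
Since $\xi^T\zeta\ge0$, it follows that $\|\xi\zeta\|_1\le\|r\|^2$. Thus $\|(\xi,\zeta)\|\le\|\xi+\zeta\|=\|r-\xi\zeta\|\le\beta+\beta^2$.

(iii) Solvability and the first bound follow from (i) and (ii), since $\dim\mathcal L_t=n$. The vectors $a'=(e+\zeta)a/\sqrt{e+r}$ and $b'=(e+\xi)b/\sqrt{e+r}$ satisfy $a'b'=ab$ and $\|a'+b'\|^2\le2\|f\|^2$. Now use $a'^Tb'\le\|a'+b'\|^2/4$ and the inequality $\|a'b'\|\le2^{-3/2}\|a'+b'\|^2$, which holds whenever $a'^Tb'\ge0$; see [2] and [7, Lemma 3.1]. □

In these coordinates the step (2.1) is $(a,b)=-H_z(\alpha r+\theta e)$. Therefore
$$x^+y^+/\mu=(1-\theta)e+(1-\alpha)r+ab.\tag{3.1}$$
Since $\beta^2/(2n)\le\theta_0^2$, we also have
$$1-\theta\le\mu^+/\mu\le1-\theta+\theta^2/2+\alpha^2\theta_0^2.\tag{3.2}$$

**Lemma 3.2.** *Let $(a_t,b_t)\in\mathcal L_t$ satisfy $a_t+b_t=g(t)$. Then*
$$\dot w=-2\gamma w-2(a_t-b_t),\qquad\|\dot g\|\le U\|g\|.\tag{3.3}$$
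*Moreover, $\|g\|\le n/4$, $\|g\|_\infty\le U^2/4$, and $U\le2+2\|g\|^{1/2}$. In particular,*
$$\Lambda\le1+2\ell+2\sqrt\beta K.\tag{3.4}$$

*Proof.* The space $\mathcal L_t$ contains
$$(\ddot x/x,\ddot y/y)-(1-2\gamma)(u,v)=(\dot u-uv+2\gamma u,\ \dot v-uv+2\gamma v).$$
The two components add up to $-2g$, so this pair equals $-2(a_t,b_t)$. Subtracting the components gives the formula for $\dot w$. Since $g=-\Pi(w^2)/4$,
$$\dot g=-4\gamma g+\Pi\big(w(a_t-b_t)\big).$$
This proves the bound on $\dot g$. The remaining bounds follow from $g=-\Pi(w^2)/4$, $\|w\|^2\le n$, and $w^2=(1-4\gamma)e-4g$. □

**Lemma 3.3.** *Let $z\in\rho(\beta)$ have level $t$, and put $\lambda=\max\{1,\sqrt{\|g(t)\|/\beta}\}$.*

(i) *If $0\le\theta\le\alpha\le1$, $\mu^+>0$ and $\|r^+\|\le\beta$, then the whole step lies in $\rho(\beta)$.*

(ii) *We have $H_ze=(u,v)+O(U\beta)$ and $\tilde g=g(t)+O(U^2\beta)$. In particular, $\|\tilde g\|=O(\beta\lambda^2)$.*

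(iii) *There is an absolute constant $c_0\in(0,1/4]$ such that, for $0\le\theta\le\max\{\theta_0,c_0/\lambda\}$, the step $(1,\theta)$ lies in $\rho(\beta)$. If $z\in\rho(\beta/2)$, so does the step $(\theta,\theta)$.*

*Proof.* (i) At the fraction $s$ of the step, the vector of products is
$$(1-s)\big(1+(1-\alpha)s\big)xy+s^2x^+y^++s(1-s)(\alpha-\theta)\mu e.$$
It is a nonzero member of the convex cone $\{f:\|\Pi f\|\le\beta e^Tf/n\}$, and is therefore positive. By continuity the variables remain positive.

(ii) We have $H_ze=(u,v)-H_z(\zeta u+\xi v)$. Apply Lemma 3.1, multiply the two components, and use $U\le4\lambda$.

(iii) By (3.1), (3.2) and part (i), it suffices to show that $\|\Pi(ab)\|\le3\beta/4$ in the first case and $\|\Pi(ab)\|\le3\beta/8$ in the second. For $\theta\le\theta_0$, both follow from
$$\|ab\|\le(\alpha^2\beta^2+\beta/4)/\sqrt2.$$
For $\theta\le c_0/\lambda$, write $-(a,b)=\theta(u,v)+\alpha H_zr+O(c_0\beta)$ and note that $\theta U\le4c_0$. Then
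$$\|\Pi(ab)\|\le\theta^2\|g\|+\alpha^2\beta^2/\sqrt2+O(c_0\beta)\le\big(0.36\alpha^2+O(c_0)\big)\beta.$$
This is sufficient when $c_0$ is small. □

By part (i), a method with step lengths in $[0,1]$, targets in $[0,\mu]$ and iterates in $\rho(\beta)$ automatically generates a path. This includes the method of [7], with $\beta=1/2$.

We now localize the analysis. Let $0<\eta\le\eta_0$, where $\eta_0$ is a sufficiently small absolute constant. Divide $[\ln\varepsilon,\ln\mu^0]$ into at most $\Lambda/\eta$ closed intervals $T$ with $\int_TU\,dt\le\eta$. We call them *blocks*.

In a block, fix $t_T\in T$ and put
$$G=\|g(t_T)\|,\qquad\tau=\sqrt{\beta/G}\in(0,\infty].$$
We have $|T|\le\eta$, and each $x_i(t)$ and $y_i(t)$ varies by a factor $1+O(\eta)$ on $T$. By (3.3) and Gronwall's inequality, $g(t)=g(t_T)+O(\eta G)$ on $T$. The contribution of $T$ to $K$ is therefore
$$K_T=(1+O(\eta))\,|T|/\tau.\tag{3.5}$$

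Call the block *short* if $|T|<\tau$, and *long* otherwise. In a long block, $4\theta_0\le\tau\le\eta$, and we write $\hat g=g(t_T)/G$. This is a unit vector orthogonal to $e$.

**Lemma 3.4.** *For $t$ in a long block,*
$$\tau U(t)=O(\eta),\qquad\beta\|\hat g\|_\infty=O(\eta^2),\qquad\tau^2\|(a_t,b_t)\|_\infty=O(\eta).$$
*Also, $\|\tilde g\|=(1+O(\eta))G$ at every point of $\rho(\beta)$ with level $t$.*

*Proof.* Fix $t_1\in T$. The pair $(a_tx(t)/x(t_1),\ b_ty(t)/y(t_1))$ lies in $\mathcal L_{t_1}$ and differs from $(a_t,b_t)$ by $O(\eta G)$. Its components add up to $g(t_1)+O(\eta G)$. Hence
$$(a_t,b_t)=(a_{t_1},b_{t_1})+O(\eta G).$$

Choose an interval $J\subseteq T$ of length $\tau$ that contains $t_1$. Integrating (3.3) gives, for $t\in J$,
$$w(t)=w(t_1)-2(t-t_1)(a_{t_1}-b_{t_1})+R(t),$$
where $\|R(t)\|_\infty=O(\eta+\tau\eta G)=O(\eta/\tau)$.

Since $\int_J\|w\|_\infty\,dt\le\eta$, each coordinate of the affine part has mean absolute value $O(\eta/\tau)$ on $J$. An affine function with this property has values $O(\eta/\tau)$ on $J$ and slope $O(\eta/\tau^2)$. Thus
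$$\|w(t_1)\|_\infty=O(\eta/\tau),\qquad\|a_{t_1}-b_{t_1}\|_\infty=O(\eta/\tau^2).$$
The three displayed claims follow from $\tau\le\eta$ and $\|g\|_\infty\le U^2/4$. The last claim follows from Lemma 3.3(ii), because $U^2\beta=O(\eta^2G)$. □

**Lemma 3.5.** *Let $[z,z^+]\subset\rho(\beta)$ be a segment whose end levels $t,t^+$ lie in a long block, and put $D=|t-t^+|/\tau$. Then*
$$D^2\le8+O(\eta)<9.\tag{3.6}$$
*If the segment is a Newton step of step length $\alpha$, then*
$$D^2=p^+-p+\alpha p+O(\eta),\tag{3.7}$$
*where $p=\hat g^Tr/\beta$ and $p^+=\hat g^Tr^+/\beta$ lie in $[-1,1]$.*

*Proof.* Suppose first that $D\le3$. Evaluate $u,v,\gamma,g$ at $t$. Choose $s=(t^+-t)(1+O(\eta))$ with $1+s+\gamma s^2=\exp(t^+-t)$, and consider two members of $\mathcal L_t$:
$$P=s(u,v),\qquad P'=\left(\frac{x(t^+)}{x(t)}-e,\ \frac{y(t^+)}{y(t)}-e\right).$$
Both have maximum norm $O(\eta)$. Let $(\bar\xi,\bar\zeta)=(P+P')/2$. Then
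$$\begin{aligned}(e+\bar\zeta)(P-P')_x+(e+\bar\xi)(P-P')_y&=(e+P_x)(e+P_y)-(e+P'_x)(e+P'_y)\\&=s^2g.\end{aligned}$$
By Lemma 3.1(i), $P-P'=O(\beta)$.

Together with Lemma 3.1(ii), this shows that the displacement $(\Delta x,\Delta y)=z^+-z$ satisfies
$$(\Delta x/x(t),\ \Delta y/y(t))=s(u,v)+d,\qquad\|d\|=O(\beta).$$
Multiply the two components and apply Lemma 3.4:
$$\frac{\hat g^T(\Delta x\Delta y)}{\mu}=s^2\hat g^Tg+O(\eta\beta)+O(\|\hat g\|_\infty\beta^2)=\beta\big(D^2+O(\eta)\big).\tag{3.8}$$

Let $z^m$ be the midpoint of the segment. Then $\Delta x\Delta y=2(xy+x^+y^+-2x^my^m)$, and $\Delta x^T\Delta y\ge0$ gives $2\mu^m\le\mu+\mu^+$. All three points lie in $\rho(\beta)$, so
$$\hat g^T(\Delta x\Delta y)\le4\beta(\mu+\mu^+)=(8+O(\eta))\beta\mu.$$
This proves (3.6) when $D\le3$. If $D>3$, continuity would give a subsegment with end levels in $T$ and $D=3$, which is impossible.

For a Newton step, (3.1) gives $\Pi(\Delta x\Delta y)=\mu^+r^+-(1-\alpha)\mu r$. Substituting this in (3.8) proves (3.7). □

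**Lemma 3.6.** *Let $z\in\rho(\beta)$ have its level in a long block. Suppose that $r=\beta(p\hat g+E)$ with $|p|\le2$ and $\|E\|\le\omega\le1$, where $E$ need not be orthogonal to $\hat g$. For $0\le\alpha\le8$ and $0\le\theta\le3\tau$, the step $(\alpha,\theta)$ lowers the level by $\theta+O(\tau^2)$, and*
$$r^+=\beta\Big(\big((1-\alpha)p+\theta^2/\tau^2\big)\hat g+E^+\Big),$$
$$\|E^+\|\le|1-\alpha|\,\omega+0.36\alpha^2\omega^2+O(\eta).$$

*Proof.* The change of level follows from (3.2) and $\theta_0\le\tau$.

Put $q=\tau^2(a_t,b_t)$, so that $\|q\|=O(\beta)$ and $\|q\|_\infty=O(\eta)$. Then
$$(e+\zeta)q_x+(e+\xi)q_y=\beta\hat g+O(\eta\beta),$$
and hence $H_z(\beta\hat g)=q+O(\eta\beta)$. By Lemmas 3.3(ii) and 3.4, $\theta H_ze=\theta(u,v)+O(\eta\beta)$. The step therefore has the form
$$-(a,b)=\theta(u,v)+d+d',\qquad d'=\alpha\beta H_zE.$$
Here $d$ and $d'$ have Euclidean norm $O(\beta)$, while $d$ and $\theta(u,v)$ have maximum norm $O(\eta)$. Consequently,
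$$\Pi(ab)=(\theta^2/\tau^2)\beta\hat g+\Pi(d'_xd'_y)+O(\eta\beta).$$
By Lemma 3.1(iii), $\|d'_xd'_y\|\le\alpha^2\beta^2\omega^2/\sqrt2\le0.36\alpha^2\omega^2\beta$. The claim follows from (3.1) and $\mu/\mu^+=1+O(\eta)$. □

We can now count steps. The next four theorems hold for every problem, radius and starting point allowed in Section 2.

**Theorem 3.7.** *The ORPC algorithm is well defined, and $N_{\rm ORPC}\le\lceil4\sqrt{n/\beta}\,\ell\rceil$. For fixed $\beta$ it thus has $O(\sqrt nL)$-iteration complexity. Each step also lowers the level by $\Omega(1/\lambda)$, with $\lambda$ as in Lemma 3.3.*

*Proof.* Since $\|\tilde g\|\le n/\sqrt2$, every trial has $\theta_0\le\theta\le1/4$. By (3.2), every unit trial passes the gap test. By Lemma 3.3(iii), the trial $(1,\theta_0)$ also passes the neighborhood test. Step 4 therefore terminates, and the level drops by at least $\theta/2\ge\theta_0/2$.

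By Lemma 3.3(ii), the first trial has $\theta=\Omega(1/\lambda)$. All later trials are unit steps, and these are rejected only if $\theta>c_0/\lambda$. The accepted value is therefore $\Omega(1/\lambda)$. □

**Theorem 3.8.** *There is an absolute constant $C$ such that, for all $A\ge1$,*
$$N_*\ge\frac K{\sqrt8}-C\sqrt{K\Lambda},\qquad N_A\ge\frac K{\sqrt{\min\{A,8\}}}-C\sqrt{K\Lambda}.$$

*Proof.* Consider a path with $N$ segments and a long block $T$. Take the last vertex at or above the top of $T$, and the first later vertex at or below its bottom. The vertices between these two have levels in the interior of $T$.

Let $m_T$ be the number of segments joining two of these intermediate vertices, and let $D_1,\dots,D_{m_T}$ be their values of $D$. Different blocks count different segments, so $\sum_Tm_T\le N$. By (3.6), applied to subsegments, the entering and leaving segments each cover at most $3\tau$ of $T$. Hence
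$$|T|/\tau\le6+\sum_iD_i.$$

For any path, (3.6) gives $\sum_iD_i\le(\sqrt8+O(\eta))m_T$. For Newton steps with $|\alpha|\le A$, the terms $p^+-p$ in (3.7) telescope, so
$$\sum_iD_i^2\le2+(A+O(\eta))m_T.$$
The Cauchy-Schwarz inequality then gives $\sum_iD_i\le(\sqrt A+O(\eta))m_T+1$.

Put $B=8$ in the first case and $B=\min\{A,8\}$ in the second. Each short block contributes $O(1)$ to $K$, so (3.5) yields
$$K\le(\sqrt B+O(\eta))N+O(\Lambda/\eta).$$
The theorem is trivial if $N\ge K$ or $K\le\Lambda$. Otherwise take $\eta=\eta_0\sqrt{\Lambda/K}$. □

**Theorem 3.9.** *For $1\le A\le8$ and $j\ge9$,*
$$N_A\le N_{\rm ORPC}\le\left(1+\frac2j\right)\frac K{\sqrt A}+C_j\Lambda,$$
*where $C_j=2^{O(j^2)}$ depends only on $j$.*

*Proof.* The first inequality holds by definition. Put $\bar\omega=32^{-j^2}/j$. For $j\ge9$ we have $2^{1-2^j}\le\bar\omega$. Take $\eta$ to be a sufficiently small absolute multiple of $\bar\omega$, so that each $O(\eta)$ term below is at most $\bar\omega/10$.

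Consider a complete cycle whose steps all start in one long block. By Lemma 3.4, the first trial at each step has
$$\theta^2/\tau^2=\alpha\kappa+O(\eta).\tag{3.9}$$

*Predictors.* At the start of the cycle, apply Lemma 3.6 with $p=0$ and $\omega_0=1$. Whichever trial is accepted, a predictor produces $0\le p\le2$ and an error
$$\omega_{i+1}\le0.36\omega_i^2+O(\eta).$$
By induction, $\omega_i\le\max\{2^{1-2^i},\bar\omega\}$.

By (3.9), the first trial of the $j$th predictor ends with
$$r=\beta(\kappa\hat g+E),\qquad\|E\|\le0.72\bar\omega+O(\eta)\le\bar\omega.$$
Since $\kappa+\bar\omega\le1$, Lemma 3.3(i) shows that this trial is accepted.

*Correctors.* Suppose that after $i<j^2$ correctors we have $r=\beta(\kappa\hat g+E)$ with $\|E\|\le\omega=32^i\bar\omega$. The fraction $s\in[0,1]$ of the next trial is the Newton step $(sA,s\theta)$. By Lemma 3.6 and (3.9), its residual is
$$r(s)=\beta\Big(\kappa\big(1-As(1-s)\big)\hat g+E(s)\Big),\tag{3.10}$$
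where
$$\|E(s)\|\le7\omega+24\omega^2+O(\eta)\le32\omega\le1/j.$$
Since $A\le8$, we have $|1-As(1-s)|\le1$, and hence $\|r(s)\|\le\beta$. The gap stays positive by (3.2). All products are therefore positive, and by continuity so are all variables.

The gap test holds because $\mu^+/\mu=1-\theta+O(\tau^2)$. So the trial is accepted, and (3.10) at $s=1$ continues the induction.

*Counting.* The cycle has $j+j^2$ steps and lowers the level by at least $j^2(\sqrt{A\kappa}-O(\eta))\tau$. If $m$ such cycles occur in $T$, then
$$mj^2(\sqrt{A\kappa}-O(\eta))\tau\le|T|+4\tau.$$
At most $(m+2)(j+j^2)$ steps start in $T$. Since $(1+1/j)/\sqrt\kappa\le1+1.7/j$, formula (3.5) bounds this number by
$$(1+2/j)K_T/\sqrt A+O(j^2).$$

In a short block, $|T|\le\min\{1,\tau\}=O(1/\lambda)$, so only $O(1)$ steps start there by Theorem 3.7. Summing over the at most $\Lambda/\eta$ blocks proves the theorem. □

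**Theorem 3.10.** $N_{\rm MTY}=2K+O(\sqrt{K\Lambda}+\Lambda)$.

*Proof.* A corrector leaves $\|r\|\le\beta^2/\sqrt2\le\beta/2$. By Lemma 3.3(iii), every predictor except possibly the last has $\theta\ge\max\{\theta_0,c_0/\lambda\}$. By (3.2), it lowers the level by at least $7\theta/16$. The next corrector raises the level by an amount between $0$ and $\theta_0^2\le\theta/4$.

Thus only $O(1)$ iterations start in any part of a block of length $O(\min\{1,\tau\})$. This settles all blocks with $|T|\le6\tau$.

In any other block, (3.6) shows that the first iteration starting in $T$ starts within $3\tau$ of its top. Consider an iteration that starts in $T$ at least $3\tau$ above the bottom, with $\|r\|=\beta\omega$ and $\omega\le1/2$. For $\theta\le2\tau$, Lemma 3.6 gives the predictor residual
$$\beta\big((\theta^2/\tau^2)\hat g+E\big),\qquad\|E\|\le\omega+O(\eta).$$
Its norm exceeds $\beta$ at $\theta=2\tau$. The predictor therefore stops on the boundary of $\rho(\beta)$, at a level in $T$, with $|\theta^2/\tau^2-1|\le\omega+O(\eta)$.

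Applying Lemma 3.6 to the corrector gives $\omega^+\le\omega/2+O(\eta)$. The whole iteration lowers the level by $\tau(1+O(\omega+\eta))$. Over $m$ consecutive such iterations, the values of $\omega$ add up to $O(1+m\eta)$.

It follows that $(1+O(\eta))K_T+O(1)$ iterations start in $T$. Sum over the blocks, with $\eta=\eta_0\sqrt{\Lambda/\max\{K,\Lambda\}}$. □

**Corollary 3.11.**

(i) *Fix $A\ge1$. Along any sequence of instances with $\beta\le1/2$ and $K/\Lambda\to\infty$,*
$$\frac{N_{\rm MTY}}K\to2,\qquad\frac{N_A}K\to\frac1{\sqrt{\min\{A,8\}}},\qquad\frac{N_*}K\to\frac1{\sqrt8}.$$

(ii) *For every $\delta>0$ there are $j$, $\beta_\delta>0$ and $C_\delta$, depending only on $\delta$, with the following property. For $A=8$, every $\beta\le\beta_\delta$, every strictly feasible monotone LCP and every $z^0\in\rho(\beta/2)$,*
$$N_{\rm ORPC}\le(1+\delta)N_*+C_\delta(1+\ell),$$
$$|N_{\rm MTY}-4\sqrt2\,N_*|\le\delta N_*+C_\delta(1+\ell).$$

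*Proof.* For (i), combine Theorems 3.8–3.10. Use $N_*\le N_A\le N_8$ for $A\ge8$, and let $j\to\infty$ after passing to the limit.

For (ii), use $\sqrt{K\Lambda}\le K/j+j\Lambda$. The same theorems then show that each of $N_*$, $N_{\rm ORPC}$ and $N_{\rm MTY}/(4\sqrt2)$ differs from $K/\sqrt8$ by at most $O(K/j)+C'_j\Lambda$, with $C'_j$ depending only on $j$. By (3.4), this is $O(K/j)+2C'_j(1+\ell)$ once $\sqrt\beta\le1/(jC'_j)$. Now take $j$ large. □

*Remark 3.12.* The threshold $8$ comes from requiring whole segments to lie in $\rho(\beta)$. If Step 4 tests only the endpoint, the bound on $N_{\rm ORPC}$ in Theorem 3.9 holds for every fixed $A>8$ and all sufficiently large $j$, with $C_j$ depending also on $A$.

To see this, note that the proof of Lemma 3.6 applies to $\alpha\le A$ and $\theta\le2\sqrt A\,\tau$, with constants depending on $A$. In Theorem 3.9 the factor $32$ becomes $A+A^2$. The variables stay positive by (3.10) and $\beta\|\hat g\|_\infty=O(\eta^2)$. Under this weaker test, the gain over MTY can be made arbitrarily large as $K/\Lambda\to\infty$.

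## 4. Examples

We verify the condition $K/\Lambda\to\infty$ for two matrices used in [7]. The calculations are exact, and no numerical experiments are reported.

*Example 1 (a fixed problem and a shrinking radius).* Test Problem 1 of [7] has
$$M=\begin{pmatrix}2&1&3\\3&2&0\\1&1&5\end{pmatrix},\qquad h=\begin{pmatrix}-1\\0\\-2\end{pmatrix},$$
and starts at the central point $x^0=e$, $y^0=5e$. At this point $(M+5I)u=5e$, so $w=(-14,6,-44)^T/224$. The entries of $w^2$ differ, and hence $g\ne0$.

For fixed $\varepsilon$, the quantity $\Lambda$ does not depend on $\beta$, while $K$ is a positive multiple of $\beta^{-1/2}$. Corollary 3.11(i) therefore applies as $\beta\to0$.

*Example 2 (the classical radius and a growing dimension).* Let $\beta=1/2$. Let $M$ be the tridiagonal matrix of Test Problem 3 of [7], with entries $1$, $4$ and $-2$ below, on and above the diagonal.

Along the central path, $(M+\operatorname{diag}(y/x))\dot x=y$. At an index $i$ where $|\dot x_i|$ is largest, diagonal dominance gives
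$$|\dot x_i|\le\frac{y_i}{1+y_i/x_i}=\frac\mu{x_i+y_i}\le\frac{\sqrt\mu}2.$$
Thus $\|\dot y\|_\infty\le7\sqrt\mu/2$. For every index, one of $x_i,y_i$ is at least $\sqrt\mu$, so $|u_i|\le1/2$ or $|v_i|\le7/2$. Hence $U\le9$ and $\Lambda\le1+9\ell$, for every $h$ and every $n$.

Now take $x^0=(1,2,1,2,\dots)^T$, $y^0=e/x^0$ and $h=y^0-Mx^0$. The alternating vector $(19,14,19,14,\dots)^T/81$ satisfies the equation for $\dot x(0)$ except in the first and last rows. The symmetric part of $M$ is at least $3I$, so this vector differs from $\dot x(0)$ by $O(1)$.

Up to a vector of norm $O(1)$, the product $uv$ therefore alternates between $1178/6561$ and $518/6561$. This gives $\|g(0)\|=\Omega(\sqrt n)$ for large $n$. By (3.3), $\|g(t)\|\ge\exp(-9)\|g(0)\|$ on $[-1,0]$, so $K=\Omega(n^{1/4})$ when $\ell\ge1$.

Consequently, for $1\le\ell=o(n^{1/4})$ and $n\to\infty$,
$$\frac{N_{\rm MTY}}{N_1}\to2,\qquad\frac{N_{\rm MTY}}{N_8}\to4\sqrt2,\qquad\frac{N_8}{N_*}\to1.$$

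## 5. Conclusion

For monotone LCPs with $K/\Lambda\to\infty$, we have determined how much gap-reducing correctors can gain over the MTY algorithm inside $\rho(\beta)$. With step lengths at most one, as in [7], the best gain is $2$. It grows as $2\sqrt A$ with the permitted step length and stops at $4\sqrt2$ when $A=8$. At that point the classical Newton directions match the best piecewise linear path to leading order.

These results are asymptotic, and the constant $C_j$ in our proof is far too large to predict practical performance. We have not determined the optimal gain at a fixed radius when $K=O(\Lambda)$.
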